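\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of a Corrected Stability Theorem for\\
Extremum Seeking with Distributed Wave-PDE Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Muchave, Coutinho, Oliveira and Krsti\'c on extremum seeking for a quadratic map driven by the spatial integral of a wave PDE. The theorem is false as printed: its filtered controller gives neither exponential stability nor the stated $\mathcal O(1/\omega)$ bound on the PDE state, and its input bound is centered incorrectly unless the domain has unit length or the optimizer is zero. We prove a corrected, local theorem for large filter bandwidth and large nonresonant dither frequency $\omega$. For the original controller, with one sign corrected, we obtain a locally unique, asymptotically stable periodic solution and all three ultimate bounds, with the input bound recentered. If the damping term bypasses the filter and the filter has order two, the same argument also gives exponential stability and the $\mathcal O(1/\omega)$ bound on the whole state. The proof rests on d'Alembert's formula, the contraction principle and one integration by parts. It needs no backstepping transformation and no averaging theorem.
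\end{abstract}

\noindent\textbf{Key words:} Extremum seeking; wave equation; boundary control; periodic solutions; d'Alembert's formula.

\section{Introduction}

Extremum seeking control (ESC) optimizes an unknown map by probing it with a sinusoid. Since \cite{KW}, its stability has usually been deduced from that of an averaged system. For actuators described by delays or partial differential equations (PDEs), the customary proof stabilizes the averaged system by backstepping and then appeals to the averaging theorem of Hale and Verduyn Lunel \cite{HL}; see \cite{OKT,OK}. Diffusion actuators with a distributed effect on the map are treated in \cite{COK}.

Muchave, Coutinho, Oliveira and Krsti\'c \cite{MCOK} take this route for a wave PDE with distributed effect, building on the compensator of \cite{BK}. Their proof uses a backstepping transformation, a boundary value problem for its kernel, a Lyapunov functional with a multiplier term, and \cite{HL}. It also sends the bandwidth $c$ of the controller's filter to infinity, although the theorem concerns a finite $c$. This limit is singular. For finite $c$ the filter acts as a mass attached to the end of the string, and exponential stability is lost.

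For this reason we do not prove \cite[Theorem~1]{MCOK} as printed. Proposition~\ref{prop} disproves three of its assertions. Theorem~\ref{thm}, which assumes a quadratic map, large $c$ and a large nonresonant frequency $\omega$, replaces it in two ways.
\begin{itemize}
\item For the controller of \cite{MCOK}, with a sign corrected, it gives a locally unique periodic solution, its local asymptotic stability, and the three ultimate bounds. The bound on the boundary input is centered at $\Theta^*/D$, where $\Theta^*$ is the optimizer and $D$ the length of the domain.
\item For a controller with the same measurements but a different filter, it gives every conclusion of \cite[Theorem~1]{MCOK}, with the same recentering.
\end{itemize}
The two controllers share most of the proof. All the energy estimates for the PDE come from the identity $(A+B)(A-B)=A^2-B^2$, applied to the two traveling waves at the boundary. The restrictions on the gains in \cite[Lemma~2]{MCOK}, which come from the backstepping kernel, are not needed.

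Several ingredients have appeared before. Our variable $q$ is a multiple of the variable $Z$ of \cite{MCOK}, which follows \cite{BK}. Karafyllis and Krstic \cite[Proposition~1]{KK} construct the periodic solution of a scalar ESC equation, without actuator dynamics, from half-period symmetry and the contraction principle, and we use the same device. Leaving the damping unfiltered is the choice made for an Euler--Bernoulli beam by Biazetto, de Andrade, Oliveira and Krstic \cite{BAOK}, the closest work after \cite{MCOK}. They too avoid an abstract averaging theorem, using a frequency-response estimate for an exponentially stable backstepping loop. Removing a zero-mean oscillation by parts is standard in averaging, and our passage from square integrability to exponential decay is Datko's \cite{Datko}. The obstruction to exponential stability adapts the compactness argument of Russell \cite{Russell} and Gibson \cite{Gibson}; see \cite{MRC} for strings with a tip mass.

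Section~\ref{sec:form} sets up the problem. Section~\ref{sec:loop} reduces the closed loop to a scalar equation and proves the energy estimates. Section~\ref{sec:stab} contains the theorem and its proof, Section~\ref{sec:neg} the negative results, and Section~\ref{sec:concl} closing remarks.

\medskip\noindent\textbf{Preliminaries:}
We write $\|\cdot\|$ for the spatial norm of $L^2(0,D)$ and $\|\cdot\|_p$ for the temporal norm of $L^p(0,T)$. The letter $C$ denotes positive constants that depend only on the data $D,a,K,c_0,H,y^*$ introduced below. In particular, $C$ does not depend on $c$, $\omega$ or $T$. Constants $C_{c,\omega}$ may also depend on $c$ and $\omega$. We set $\eps=1/c$, $\Pi=2\pi/\omega$ and $j=\sqrt{-1}$.

\section{Extremum Seeking Control Formulation}\label{sec:form}

\subsection{The Map and the Actuator}

The input $\theta$ reaches the output $y=Q(\Theta)$ through
\begin{equation}\label{plant}
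\Theta(t)=\int_0^D\alpha(x,t)\,dx,\qquad
\partial_{tt}\alpha=\partial_{xx}\alpha,\qquad
\partial_x\alpha(0,t)=0,\qquad \alpha(D,t)=\theta(t).
\end{equation}

\begin{assumption}\label{ass}
The map is $Q(\Theta)=y^*+\frac H2(\Theta-\Theta^*)^2$, with unknown $y^*$, $\Theta^*$ and $H<0$.
\end{assumption}

\subsection{Demodulation and Perturbation Signals}

Fix an amplitude $a>0$. The gradient and Hessian estimates are
\[
\hat G(t)=\frac2a\sin(\omega t)\,y(t),\qquad
\hat H(t)=-\frac8{a^2}\cos(2\omega t)\,y(t).
\]
Throughout, $\omega>0$ is \emph{nonresonant}, meaning $\sin(\omega D)\ne0$. The function
\[
\beta(x,t)=\frac{a\omega}{\sin(\omega D)}\cos(\omega x)\sin(\omega t)
\]
solves the wave equation, has $\partial_x\beta(0,t)=0$, and has spatial integral $a\sin(\omega t)$. The input is
\[
\theta=\hat\theta+S,\qquad S(t)=\beta(D,t)=a\omega\cot(\omega D)\sin(\omega t),\qquad \dot{\hat\theta}=U,
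\]
where $U$ is the control.

\subsection{Estimation Errors and Error Dynamics}

A string at rest has $\Theta=D\theta$, so the optimal boundary input is $\Theta^*/D$. Accordingly, let $v=\alpha-\beta-\Theta^*/D$ and
\begin{equation}\label{errors}
\tilde\theta=v(D,t)=\theta-S-\frac{\Theta^*}D,\qquad
\vartheta=\int_0^Dv\,dx=\Theta-a\sin(\omega t)-\Theta^*.
\end{equation}
Then $u=\partial_tv$ satisfies the error system of \cite{MCOK},
\begin{equation}\label{errsys}
\dot\vartheta=\int_0^Du\,dx,\qquad \partial_{tt}u=\partial_{xx}u,\qquad
\partial_xu(0,t)=0,\qquad u(D,t)=U(t),
\end{equation}
whose size is measured there by $\Omega=\vartheta^2+\|\partial_xu\|^2+\|\partial_tu\|^2$.

\subsection{Control Objective}

Theorem~1 of \cite{MCOK} asserts the following for some large $c$ and all large nonresonant $\omega$.
\begin{enumerate}
\item[(C1)] The closed loop has a unique $\Pi$-periodic solution around the origin.
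\item[(C2)] This solution is locally exponentially stable.
\item[(C3)] It satisfies $\sup_t\Omega(t)^{1/2}=\mathcal O(1/\omega)$.
\item[(C4)] The quantities $|\theta-\Theta^*|$, $|\Theta-\Theta^*|$ and $|y-y^*|$ have ultimate bounds of order $a\omega|\cot(\omega D)|+1/\omega$, $a+1/\omega$ and $a^2+1/\omega^2$, respectively.
\end{enumerate}

\section{Boundary Control and Closed-Loop System}\label{sec:loop}

\subsection{Implementable Control Laws}

For gains $K,c_0>0$, define
\begin{equation}\label{F}
F=K\hat G+K\hat H\Big[Dc_0\int_0^Du\,dx+D\hat\theta-\Theta+a\sin(\omega t)\Big].
\end{equation}
We consider two control laws:
\begin{align}
&\eps\dot U=-U+F-c_0\int_0^D\partial_tu\,dx,\tag{A}\label{A}\\
&U=\xi-c_0\int_0^D\partial_tu\,dx,\qquad
\eps\dot\xi=-\xi+\eta,\qquad \eps\dot\eta=-\eta+F.\tag{B}\label{B}
\end{align}
Law \eqref{A} is \cite[Eq.~(83)]{MCOK}, except that $-D\hat\theta$ is printed there in place of $+D\hat\theta$. The sign comes from \cite[Eq.~(82)]{MCOK}, which, by two integrations by parts, should read
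\[
\int_0^D\frac{D^2-x^2}2\,\partial_tu\,dx
=\int_0^D\frac{D^2-x^2}2\,\partial_{xx}v\,dx
=D\tilde\theta-\vartheta=D\hat\theta-\Theta+a\sin(\omega t).
\]
Law \eqref{B} applies the damping term directly and filters $F$ twice.

Under \eqref{A} the state is $X=(\vartheta,u,\partial_tu)\in\mathbb R\times H^1(0,D)\times L^2(0,D)$, with $|X|^2=\Omega+U^2$. The term $U^2$ is needed because $\Omega$ does not detect a constant $u$. Under \eqref{B} we append $\eta$ to $X$ and add $\eta^2$ to $|X|^2$. The variable $\xi$ is then determined by $X$.

\subsection{Reduction to a Scalar Equation}

By d'Alembert's formula and the condition $\partial_xv(0,t)=0$,
\[
v(x,t)=f(t-D+x)+f(t-D-x).
\]
Each initial state determines a unique $f\in H^2(-2D,0)$, through $\vartheta(0)$ and the formula $2f'(-D\pm x)=u(x,0)\pm\int_0^x\partial_tu(s,0)\,ds$. Write
\[
f_-(t)=f(t-2D),\qquad I_k(t)=\int_{t-2D}^t|f^{(k)}(s)|^2\,ds\quad(k=0,1,2).
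\]
Then
\begin{equation}\label{dal}
\tilde\theta=f+f_-,\qquad \vartheta=\int_{t-2D}^tf\,ds,\qquad
\dot\vartheta=f-f_-,\qquad \Omega=\vartheta^2+2I_2.
\end{equation}
The two numbers $\vartheta$ and $U=f'+f_-'$ determine an affine $f$. Hence $\Omega+U^2$ is equivalent to $I_0+I_1+I_2$, with constants depending only on $D$.

Introduce
\begin{equation}\label{q}
q=\tilde\theta+c_0\dot\vartheta=(1+c_0)f+(1-c_0)f_-.
\end{equation}
The bracket in \eqref{F} equals $Dq-\vartheta$, so $F=\Phi(\omega t,\vartheta,q)$, where
\[
\Phi(s,\vartheta,q)=K\Big[\frac2a\sin s-\frac8{a^2}(Dq-\vartheta)\cos2s\Big]
\Big[y^*+\frac H2(\vartheta+a\sin s)^2\Big].
\]
For frozen $\vartheta$, the means of $\hat G$ and $\hat H$ over a period are $H\vartheta$ and $H$. With $\lambda=-KHD>0$, we therefore have
\begin{equation}\label{Phi}
\frac1{2\pi}\int_0^{2\pi}\Phi(s,\vartheta,q)\,ds=-\lambda q,\qquad
\Phi(s+\pi,-\vartheta,-q)=-\Phi(s,\vartheta,q),
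\end{equation}
the second identity being read off from the formula for $\Phi$.

Since $\dot q=U+c_0\int_0^D\partial_tu\,dx$, law \eqref{A} says $\dot q+\eps\dot U=F$, and the first equation of \eqref{B} says $\dot q=\xi$. Both laws thus give
\begin{equation}\label{z}
\dot z=F,\qquad z=q+\eps W,\qquad
W=\begin{cases}U&\text{under \eqref{A}},\\ \xi+\eta&\text{under \eqref{B}}.\end{cases}
\end{equation}

On each successive time interval of length $2D$, the function $f_-$ is known and lies in $H^2$. The closed loop is then an ordinary differential equation, for $(\vartheta,f,f')$ under \eqref{A} and for $(\vartheta,q,\xi,\eta)$ under \eqref{B}, with $f$ recovered from \eqref{q}. Its only nonlinear term is $F$. So there is a unique local solution, with $f\in H^2_{\rm loc}$, and it continues as long as $F$ stays bounded.

\subsection{Energy Estimates}

In the next lemma $F$ is a free input, so that the equations are linear and time invariant.

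\begin{lemma}\label{lem}
Let $c\ge1$. Let $X$ solve \eqref{errsys} on $[0,T]$ under \eqref{A} or \eqref{B}, with any continuous input $F$, and put $d=|X(0)|$. Then
\begin{align}
\|I_k\|_\infty+\|I_k\|_1+\|\vartheta^{(k+1)}\|_2^2&\le C\big(d^2+\|q^{(k)}\|_2^2\big),\qquad k=0,1,2,\label{e1}\\
\eps\|W\|_\infty^2+\|W\|_2^2&\le C\big(d^2+\|F\|_2^2\big).\label{e2}
\end{align}
Under \eqref{B}, inequality \eqref{e2} also holds with $\xi$ or $\eta$ in place of $W$. Under \eqref{A}, if $F\in H^1(0,T)$, then
\begin{equation}\label{e3}
2c_0I_2(T)+\|\dot U\|_2^2\le2c_0I_2(0)+\eps\dot U(0)^2+\|\dot F\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dal},
\begin{equation}\label{key}
\tilde\theta^{(k)}\vartheta^{(k+1)}=|f^{(k)}|^2-|f_-^{(k)}|^2=\dot I_k.
\end{equation}
Hence $|q^{(k)}|^2=|\tilde\theta^{(k)}|^2+c_0^2|\vartheta^{(k+1)}|^2+2c_0\dot I_k$. Integrating gives \eqref{e1}, because $2f^{(k)}=\tilde\theta^{(k)}+\vartheta^{(k+1)}$ and $\|I_k\|_1\le2D\big(I_k(0)+\|f^{(k)}\|_2^2\big)$.

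Law \eqref{A} is the case $k=1$ of
$\eps\tilde\theta^{(k+1)}+\tilde\theta^{(k)}+c_0\vartheta^{(k+1)}=F^{(k-1)}$.
If $F\in H^1$, then $\eps\dot U=F-\dot q\in H^1$ and the case $k=2$ holds too. Multiplying by $2\tilde\theta^{(k)}$ and using \eqref{key}, we find
\[
\frac d{dt}\big(\eps|\tilde\theta^{(k)}|^2+2c_0I_k\big)+|\tilde\theta^{(k)}|^2\le|F^{(k-1)}|^2.
\]
This gives \eqref{e2} for $k=1$ and \eqref{e3} for $k=2$. Under \eqref{B}, integrate $\frac d{dt}(\eps\eta^2)+\eta^2\le F^2$ and $\frac d{dt}(\eps\xi^2)+\xi^2\le\eta^2$.
\end{proof}

\section{Stability and Convergence Analysis}\label{sec:stab}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $D,a,K,c_0>0$. There are $\bar c,\bar\omega\ge1$ and $r,d_0>0$, depending only on $D,a,K,c_0,H,y^*$, such that the following hold for every $c\ge\bar c$ and every nonresonant $\omega\ge\bar\omega$, with $F$ given by \eqref{F}.
\begin{enumerate}
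\item[(i)] Under either \eqref{A} or \eqref{B}, the closed loop has exactly one $\Pi$-periodic solution $X^\Pi$ along which $|\vartheta|,|q|\le r$. It satisfies $|\vartheta^\Pi(t)|+|\tilde\theta^\Pi(t)|\le C/\omega$ for all $t$.
\item[(ii)] Under either law, $X^\Pi$ is locally asymptotically stable. More precisely, if $d=|X(0)-X^\Pi(0)|\le d_0$, then $X$ exists for all $t\ge0$, the distance $|X(t)-X^\Pi(t)|$ is at most $C_{c,\omega}d$ and tends to zero, and
\begin{align}
\limsup_{t\to\infty}|\theta(t)-\Theta^*/D|&\le a\omega|\cot(\omega D)|+C/\omega,\label{b1}\\
\limsup_{t\to\infty}|\Theta(t)-\Theta^*|&\le a+C/\omega,\label{b2}\\
\limsup_{t\to\infty}|y(t)-y^*|&\le|H|a^2+C/\omega^2.\label{b3}
\end{align}
\item[(iii)] Under \eqref{B}, there are $\kappa,\rho>0$, independent of $\omega$, such that for $d\le d_0$ and $t\ge0$,
\[
|X(t)-X^\Pi(t)|\le\kappa e^{-\rho t}d,\qquad |X^\Pi(t)|\le Cc^2/\omega.
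\]
\end{enumerate}
\end{theorem}

These solutions stay in $|\Theta-\Theta^*|\le a+r$, so $Q$ needs to be quadratic only there.

\begin{proof}
\emph{Step 1: the periodic solution.}
Let $\mathcal A$ be the space of real functions $p=\sum_np_ne^{jn\omega t}$ with $\|p\|_{\mathcal A}=\sum_n(1+|n|)^2|p_n|<\infty$. It is a Banach algebra of $C^2$ functions, and its norm dominates the supremum norm. Let $\mathcal A_o$ be the closed subspace with only odd harmonics, that is, with $p(t+\Pi/2)=-p(t)$.

Given $F\in\mathcal A_o$, we solve the linear equations one harmonic at a time. For odd $n$, put $\nu=n\omega$ and $\zeta=e^{-2jD\nu}$. By \eqref{q}, $q_n=bf_n$, where
\[
b=(1+\zeta)+c_0(1-\zeta),\qquad |b|\ge2\min(1,c_0).
\]
Law \eqref{B} reads $j\nu(1+j\eps\nu)^2bf_n=F_n$. Law \eqref{A} reads $j\nu\Delta f_n=F_n$, with $\Delta=b+j\eps\nu(1+\zeta)$. Since $(1-\zeta)(1+\bar\zeta)$ is imaginary, $\operatorname{Re}\big(\Delta(1+\bar\zeta)\big)=|1+\zeta|^2$. Thus $|\Delta|\ge|1+\zeta|$, while $\Delta=2c_0$ if $\zeta=-1$. So under \eqref{A} we have $\Delta\ne0$, $|U_n|\le|F_n|$ and $q_n=F_n/(j\nu)-\eps U_n$. As $|\nu|\ge\omega$, both laws give
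\begin{equation}\label{fourier}
|f_n|+|q_n|\le C\Big(\eps+\frac1\omega\Big)|F_n|,\qquad
|\vartheta_n|+|\tilde\theta_n|\le\frac C\omega|F_n|.
\end{equation}

Define $\mathcal TF=\Phi(\omega t,\vartheta,q)$. By the symmetry in \eqref{Phi}, $\mathcal T$ maps $\mathcal A_o$ to itself. The number $m_0=\|\mathcal T0\|_{\mathcal A}$ is independent of $c$ and $\omega$. Since $\Phi$ is a polynomial in $\vartheta$, $q$ and $\sin s$, it is $C$-Lipschitz for $\vartheta,q$ in the unit ball of $\mathcal A$. By \eqref{fourier}, when $\eps+1/\omega$ is small, $\mathcal T$ is $\frac12$-Lipschitz on the ball $\|F\|_{\mathcal A}\le2m_0$, and so maps this ball into itself. Its fixed point is a periodic solution $X^\Pi$ with
\begin{equation}\label{size}
|\vartheta^\Pi|+|\tilde\theta^\Pi|\le C/\omega,\qquad |q^\Pi|\le C(\eps+1/\omega).
\end{equation}
Under \eqref{B} we also have $|1+j\eps\nu|^2\ge\eps^2(1+\nu^2)$, so $(1+\nu^2)|f_n|+|\eta_n|\le Cc^2|F_n|/\omega$. This proves $|X^\Pi(t)|\le Cc^2/\omega$.

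\medskip\noindent\emph{Step 2: an $L^2$ estimate.}
Let $r\le1$, and suppose that $X^\Pi$ and a second solution both satisfy $|\vartheta|,|q|\le r$ on $[0,T]$. In Steps 2--4, the symbols $X,f,\vartheta,q,z,W,F,\dots$ refer to the \emph{difference} of the two solutions, to which Lemma~\ref{lem} applies. By the mean value theorem,
\begin{equation}\label{lin}
F=\big(-\lambda+p_1(\omega t)\big)q+p_2(\omega t)\vartheta+R,\qquad |R|\le Cr(|q|+|\vartheta|),
\end{equation}
where $p_1=\partial_q\Phi(\cdot,0,0)+\lambda$ and $p_2=\partial_\vartheta\Phi(\cdot,0,0)$. Both have mean zero by \eqref{Phi}. The constants $C$ in this step do not depend on $r$.

Use in turn \eqref{e1} with $k=0$ and $\vartheta^2\le2DI_0$, then \eqref{lin} and $\dot z=F$, then \eqref{e2}. The result is
\begin{equation}\label{chain}
\|\vartheta\|_\infty+\|\vartheta\|_2+\|\dot\vartheta\|_2+\|\dot z\|_2+\|W\|_2+\eps\|W\|_\infty\le C(d+\|q\|_2).
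\end{equation}
Put $J=d+\|z\|_2$. Since $\|q\|_2\le\|z\|_2+\eps\|W\|_2$, for small $\eps$ we get $\|q\|_2\le CJ$. So every term in \eqref{chain} is at most $CJ$. The same is true of $\|z\|_\infty$, since $\|z\|_\infty^2\le z(0)^2+2\|z\|_2\|\dot z\|_2$ and $|z(0)|\le Cd$, and hence of $\|q\|_\infty$.

By \eqref{z} and \eqref{lin},
\[
\dot z+\lambda z=p_1z+p_2\vartheta+\eps(\lambda-p_1)W+R.
\]
Multiply by $z$ and integrate over $[0,T]$. The last two terms contribute at most $C(\eps+r)J^2$. For the other two, let $P_i$ be a primitive of $p_i$, which is periodic and thus bounded. Integration by parts gives
\[
\int_0^Tp_2(\omega t)\vartheta z\,dt
=\frac1\omega\Big[P_2(\omega t)\vartheta z\Big]_0^T
-\frac1\omega\int_0^TP_2(\omega t)(\dot\vartheta z+\vartheta\dot z)\,dt\le\frac C\omega J^2,
\]
and likewise for $p_1z^2$. Therefore
\[
\lambda\|z\|_2^2\le Cd^2+C\Big(r+\eps+\frac1\omega\Big)(d+\|z\|_2)^2.
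\]
Fix $r$ small, and then $\bar c$ and $\bar\omega$ large, so that this inequality gives $J\le Cd$ and \eqref{size} gives $|\vartheta^\Pi|,|q^\Pi|\le r/2$. With \eqref{e1}, we conclude that
\begin{equation}\label{L2}
\|\vartheta\|_\infty+\|q\|_\infty+\|\vartheta\|_2+\|\dot\vartheta\|_2+\|q\|_2+\|F\|_2\le Cd,\qquad
\|I_0\|_\infty+\|I_0\|_1\le Cd^2,
\end{equation}
uniformly in $T$.

If the second solution is $\Pi$-periodic and always satisfies $|\vartheta|,|q|\le r$, then $I_0$ is periodic and integrable on $(0,\infty)$. Hence $f=0$, which proves (i).

Now let $d\le d_0$, where $Cd_0<r/2$. The second solution starts strictly inside the region $|\vartheta|,|q|\le r$, and \eqref{L2} prevents it from reaching the boundary. It is therefore global, and \eqref{L2} holds with $T=\infty$.

\medskip\noindent\emph{Step 3: the full state under \eqref{B}.}
Here $\dot q=\xi$ and $\ddot q=c(\eta-\xi)$. By \eqref{L2}, \eqref{e2} and \eqref{e1} with $k=1,2$,
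\[
\sup_{t\ge s}|X(t)|^2+\int_s^\infty|X(t)|^2\,dt\le L|X(s)|^2,\qquad L=Cc^2,
\]
for $s=0$. The estimates do not depend on the initial phase of the dither, so this holds for every $s\ge0$. Consequently,
\[
(t-s)|X(t)|^2\le L\int_s^t|X(\tau)|^2\,d\tau\le L^2|X(s)|^2.
\]
Thus $|X|$ is at least halved over every interval of length $4L^2$, which completes (iii).

\medskip\noindent\emph{Step 4: the full state under \eqref{A}.}
Differentiating $F=\Phi(\omega t,\vartheta^\Pi+\vartheta,q^\Pi+q)-\Phi(\omega t,\vartheta^\Pi,q^\Pi)$ gives
\[
|\dot F|\le C(|\dot\vartheta|+|\dot q|)+C_{c,\omega}(|\vartheta|+|q|).
\]
Since $\dot q=F-\eps\dot U$, we have $\eps|\dot U(0)|\le Cd$ and, by \eqref{L2}, $\|\dot F\|_2\le C_{c,\omega}d+C\eps\|\dot U\|_2$. For $\bar c$ large, the last term is absorbed by the left side of \eqref{e3}. So $I_2(T)+\|\dot U\|_2^2\le C_{c,\omega}d^2$ for all $T$, and then $\|\dot q\|_2+\|\dot F\|_2\le C_{c,\omega}d$. By \eqref{e1} with $k=0,1$, we obtain $|X(t)|\le C_{c,\omega}d$ and $f,f'\in L^2(0,\infty)$. In particular, $I_0,I_1\to0$.

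To see that $I_2\to0$, write $p^h(t)=h^{-1}\int_t^{t+h}p$. The function $(f^h)''=(f'(\cdot+h)-f')/h$ lies in $L^2(0,\infty)$, so replacing $f$ by $f-f^h$ does not change $\limsup I_2$. This difference solves the linear equations with input $F-F^h$, and \eqref{e3} gives
\[
2c_0\limsup_{t\to\infty}I_2(t)\le
2c_0\|f''-(f'')^h\|_{L^2(-2D,0)}^2+\eps|\dot U(0)-\dot U^h(0)|^2+\|\dot F-\dot F^h\|_{L^2(0,\infty)}^2.
\]
The right side tends to zero with $h$, because translations are continuous in $L^2$ and $\dot U=c(F-\dot q)$ is continuous. Hence $|X(t)|\to0$.

\medskip\noindent\emph{Step 5: the ultimate bounds.}
Return to the original variables. Under either law, $\vartheta-\vartheta^\Pi\to0$ and $\tilde\theta-\tilde\theta^\Pi\to0$. So \eqref{b1} and \eqref{b2} follow from \eqref{errors} and \eqref{size}. Finally, \eqref{b3} follows from \eqref{b2} and $y-y^*=\frac H2(\Theta-\Theta^*)^2$.
\end{proof}

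\section{Necessity of the Corrections}\label{sec:neg}

In terms of $v$, law \eqref{A} is $\eps\,\partial_{tt}v(D,t)+\partial_tv(D,t)+c_0\,\partial_xv(D,t)=F$. This describes a tip mass, which reflects fast waves almost without loss. The next result shows that the changes made to (C2)--(C4) are forced, whichever sign is used in \eqref{F}.

\begin{proposition}\label{prop}
Let Assumption~\ref{ass} hold and fix any $D,a,K,c_0,c>0$. Consider law \eqref{A}, with either $+D\hat\theta$ or $-D\hat\theta$ in \eqref{F}.
\begin{enumerate}
\item[(a)] For every nonresonant $\omega$, no periodic solution is locally exponentially stable, whether deviations are measured by $|X|^2$ or by $\Omega$. Thus (C2) fails.
\item[(b)] There is no sequence of $\Pi$-periodic solutions with $\omega\to\infty$ and $\sup_t\Omega(t)\to0$. Thus (C3) fails.
\item[(c)] If $D\ne1$ and $\Theta^*\ne0$, then $\Pi$-periodic solutions cannot satisfy both $\vartheta=\mathcal O(1/\omega)$ and the first bound of (C4) for all large nonresonant $\omega$. This holds for any control law.
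\end{enumerate}
\end{proposition}

\begin{proof}
(a) Law \eqref{A} reads $f''+f_-''=c(F-\dot q)$. With either sign, the right side is a polynomial in $\vartheta,f,f_-,f',f_-'$ with bounded coefficients. Let $f^\Pi$ be a periodic solution and fix $\sigma,T>0$. Let $\mu\to\infty$ through the odd multiples of $\pi/(2D)$, and put $\psi(t)=\sigma\mu^{-2}\cos(\mu t)$. Then
\[
\psi+\psi_-=0,\qquad |\psi|+|\psi'|=\mathcal O(1/\mu),\qquad \int_{t-2D}^t|\psi''|^2\,ds=D\sigma^2.
\]
Write the solution with initial data $f^\Pi+\psi$ as $f^\Pi+\psi+g$, so that $g=0$ on $[-2D,0]$. Let $m(t)=\max_{s\le t}(|g(s)|+|g'(s)|)$. As long as $m\le1$, we have $|g''+g_-''|\le L(m+1/\mu)$, with $L$ independent of $\mu$. Iterating backward in steps of $2D$ gives
\[
|g''(t)|\le L\Big(1+\frac T{2D}\Big)\Big(m(t)+\frac1\mu\Big)\quad\text{for almost every such }t\le T.
\]
Since $m(t)\le(1+T)\int_0^t|g''|\,ds$, Gronwall's inequality gives $m=\mathcal O(1/\mu)$. So for large $\mu$ the solution exists on $[0,T]$, and $g,g',g''\to0$ in $L^\infty(0,T)$. For the deviation $\psi+g$, both $\Omega$ and $|X|^2$ therefore tend to $2D\sigma^2$, at $t=0$ and at $t=T$ alike. As $\sigma$ is arbitrarily small, local exponential stability with constants $\kappa,\rho$ would imply $1\le\kappa e^{-\rho T}$ for every $T$, which is impossible.

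(b) Along such a sequence, $\vartheta\to0$ and $I_2\to0$ uniformly. The function $f$ is $\Pi$-periodic, so $f'$ vanishes in each period, and $|f'|\le(\Pi\sup I_2)^{1/2}\to0$ once $\Pi\le2D$. Together with $\vartheta\to0$, this gives $f\to0$. Hence $\tilde\theta,q,\dot q\to0$, and
\[
\eps\dot U=F-\dot q=\varphi(\omega t)+o(1)
\]
uniformly in $t$, for a fixed trigonometric polynomial $\varphi$. With the plus sign, $\varphi(s)=\frac{2Ky^*}a\sin s+KHa\sin^3s$. The minus sign adds only even harmonics. In both cases the coefficient of $\sin3s$ is $-KHa/4\ne0$, so $\dot U$ does not tend to zero in $L^2(0,2D)$. But $\dot U=f''+f_-''$ has norm at most $I_2(2D)^{1/2}+I_2(0)^{1/2}\to0$ in that space, a contradiction.

(c) By \eqref{dal}, the mean of $\vartheta$ over a period is $D$ times that of $\tilde\theta$. If $\vartheta=\mathcal O(1/\omega)$, the mean of $\theta$ is thus $\Theta^*/D+\mathcal O(1/\omega)$. At the frequencies with $\cos(\omega D)=0$, the first bound of (C4) makes it $\Theta^*+\mathcal O(1/\omega)$. Hence $\Theta^*/D=\Theta^*$, contrary to the hypothesis.
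\end{proof}

\section{Conclusion}\label{sec:concl}

D'Alembert's formula reduces this ESC loop to the scalar equation \eqref{z}, and the identity \eqref{key} supplies the energy estimates. For a quadratic map, large $c$ and large nonresonant $\omega$, the sign-corrected controller of \cite{MCOK} has a locally asymptotically stable periodic solution and meets the ultimate bounds \eqref{b1}--\eqref{b3}. It has neither property (C2) nor property (C3). Law \eqref{B} restores both without additional measurements.

\end{document}
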